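\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\title{Optimal mixture-of-experts VAEs retain only logarithmic variation in surjective data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class label describes many datapoints, so a multimodal variational autoencoder (VAE) should generate diverse samples from it.
Wolff et al.\ showed that one term in the objective of mixture-of-experts VAEs is maximized by outputting the class mean.
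We analyze all optimal and nearly optimal solutions of the complete objective, with $M$ modalities and $K$ importance samples.
For $K=1$ and any decoder family, the output generated from a label at an optimum is on average within $\log M$ nats of the maximum likelihood fit to the class, and this constant is sharp.
For general $K$, Gaussian decoders, and sub-Gaussian classes that are spread out relative to the decoder noise, the generated variance is $O(\log K)$ regardless of the dimension.
For Gaussian classes we determine this variance asymptotically: it is given by reverse water-filling at rate $\log K$, provided the water level exceeds the decoder noise.
An isotropic class in $d$ dimensions thus keeps the fraction $1-K^{-2/d}$ of its variance.
\end{abstract}

\section{Introduction}

Multimodal data are called \emph{surjective} when one value of a modality, such as a label, is paired with many values of another, such as images.
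\citet{wolff} observed that on such data the mixture-of-experts VAE (MMVAE) of \citet{shi} generates samples near the class mean.
Their Theorem~1 explains this through one summand of the evidence lower bound (ELBO), the reconstruction of a modality from the label.
On a single class, this summand is maximized by a constant decoder that outputs the maximum likelihood estimate.

That theorem does not determine what an optimal MMVAE generates.
The other summands use the same decoder and reward it for varying.
Moreover, \citet{shi} train with an importance-weighted bound \citep{burda} that draws $K$ samples per expert, and for $K>1$ the objective has no such summand.
\citet{daunhawer} proved that sub-sampling modalities separates the single-sample ELBO from the log-evidence by an average of conditional entropies.
Their theorem concerns the value of the objective and does not locate the generated samples.
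Subsequent work improves generation by changing the latent structure, the aggregation, or the objective \citep{palumbo,hirt,vo}.
We know of no result that quantifies the variation left at an optimum of the complete MMVAE objective.

We give three such results.
Theorem~\ref{thm:one} extends the theorem of \citet{wolff} to the whole ELBO, to all classes at once, and to every near-maximizer.
Collapse is then no longer exact, and the largest possible deviation at an optimum is $\log M$ nats.
Theorem~\ref{thm:sub} shows that $K$ importance samples increase the generated variance only logarithmically in $K$.
Theorem~\ref{thm:gauss} gives matching upper and lower bounds for Gaussian classes with general covariance.
These theorems optimize over the prior and the label expert without a parametric restriction.
Appendix~\ref{app} treats Gaussian experts and a fixed Gaussian prior for $K=1$.

Our proofs test optimality by moving mass to new latent points, as is standard for mixture likelihoods \citep{lindsay}.
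For $K>1$ we regard the samples of the label expert as a random codebook and borrow random coding, reverse water-filling and information densities from rate-distortion theory \citep{berger,kostina}.
The principle that good codes resemble the optimal reproduction distribution is known there \citep{weissman}.
Related analyses in machine learning concern best-of-$K$ losses \citep{thiede} and water-filling in vector-quantized VAEs \citep{zhao}.
The difficulties specific to our setting are that the codewords carry learned importance weights, that they share a latent space with the other experts, and that we must control almost all of them, including those that are rarely useful.

\section{Method}

Let the label $x_M=c\in\{1,\dots,C\}$ have probability $\pi_c>0$.
Given $c$, let $x=(x_1,\dots,x_{M-1})$ have law $P_c$, which may be an empirical distribution.
A \emph{model} consists of a latent space, a generative model
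\[
g\sim p(g),\qquad x\sim f(x\mid\tau(g)),\qquad c\sim p(c\mid g),
\]
and an inference model
\[
q(g\mid x,c)=\frac1M\sum_{m=1}^M q_m(g\mid x_m).
\]
Here $f$ is a fixed parametric family, typically a product over modalities.
All maps are measurable, and latent densities refer to a common $\sigma$-finite measure.
We write $q_c=q_M(\cdot\mid c)$ for the label expert.
The objective of \citet{shi} is
\begin{equation}\label{eq:obj}
L_K=\frac1M\sum_{m=1}^M\E_{x,c}\,\E_{g_1,\dots,g_K\sim q_m(\cdot\mid x_m)}
\log\frac1K\sum_{k=1}^K\frac{p(g_k)\,p(c\mid g_k)\,f(x\mid\tau(g_k))}{q(g_k\mid x,c)},
\end{equation}
with independent $g_k$.
We consider models for which these $M$ expectations converge absolutely.
The case $K=1$ is the stratified ELBO discussed by \citet{wolff}.

We need optimality only against one kind of change, which we call a \emph{relocation}.
Fix a class $c$ and put $\alpha=\alpha_c=\pi_c/M$.
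Choose a function $b(g)\in[0,1]$, a distribution $\nu$ on decoder parameters, and $\eta>0$, and let $\delta=\int b\,q_c$.
Adjoin a copy of the parameter space to the latent space, where a new point $\tau$ decodes to the parameter $\tau$ and the label $c$.
Replace the label expert and the prior by
\[
(1-b)\,q_c+\delta\nu
\qquad\text{and}\qquad
\frac{p+\alpha\delta\eta\,\nu}{1+\alpha\delta\eta},
\]
and leave everything else unchanged.
Several classes can be relocated at once, using disjoint copies and the normalizer $1+\sum_c\alpha_c\delta_c\eta_c$.
A model is \emph{$\eps$-optimal} if no relocation increases $L_K$ by more than $\eps$.
In particular, every model within $\eps$ of the supremum of $L_K$ is $\eps$-optimal.
The definition requires nothing of the other experts.

Let $W(g)$ be the ratio inside the sum in \eqref{eq:obj}, divided by $\pi_c$.
Since $q\ge q_c/M$,
\begin{equation}\label{eq:a}
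W(g)\le a_c(g)\,f(x\mid\tau(g)),\qquad a_c(g):=\frac{p(g)\,p(c\mid g)}{\alpha_c\,q_c(g)},
\qquad \sum_c\alpha_c\,\E_{q_c}a_c\le1 .
\end{equation}
At a new point $\tau$ of a relocation, $W$ equals $\eta f(x\mid\tau)$ divided by the normalizer.

\paragraph{One sample.}
As in \citet{wolff}, assume that each class has a maximum likelihood parameter $\widehat\tau_c$, and let $\log f(X\mid\widehat\tau_c)$ be integrable under $P_c$.
We measure deviation from this parameter by
\[
\Delta_c(\tau)=\E_{X\sim P_c}\big[\log f(X\mid\widehat\tau_c)-\log f(X\mid\tau)\big]\ge0 .
\]

\begin{theorem}\label{thm:one}
Let $K=1$ and let the model be $\eps$-optimal.
Draw $c\sim\pi$ and $g\sim q_c$, and put $\Delta=\Delta_c(\tau(g))$.
Then
\[
\E\Delta\le\log M+\sqrt{2M\eps}+M\eps,
\qquad
\Prob(\Delta\ge t)\le Me^{-t}+\sqrt{2M\eps}\quad(t\ge0).
\]
If $\eps=0$, then $\E e^{\Delta}\le M$.
\end{theorem}

\begin{proof}
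Finiteness of $L_1$ implies $a_c>0$ and $\Delta<\infty$ almost surely.
Put $Z=(\Delta-\log a_c)_+$.
Relocate every class with $b=1-e^{-Z}$, with $\eta=1$, and with $\nu$ the point mass at $\widehat\tau_c$.

Fix $c$ and write $q=A+B$, where $B=q_c/M$ and $A=A(g,x)\ge0$.
The relocation replaces $B$ by $B'=Be^{-Z}$.
Apart from the constant $\pi_c\log\pi_c$, class $c$ contributes $\pi_c\int\E_X[q\log W]\,dg$ to $L_1$.
Ignore the normalizer for the moment.
Where $B=0$ nothing changes.
Where $B>0$, the integrand
\[
\E_X\Big[(A+B)\log\frac{a_cB\,f(X\mid\tau(g))}{A+B}\Big]
\]
becomes, counting the mass moved away from $g$,
\[
\E_X\Big[(A+B')\log\frac{a_cB\,f(X\mid\tau(g))}{A+B'}\Big]+(B-B')\,\E_X\log f(X\mid\widehat\tau_c).
\]
The new objective converges absolutely, because $0\le(A+B')\log\frac{A+B}{A+B'}\le B-B'$.
If $Z>0$, then $B'=a_cBe^{-\Delta}$, and the integrand increases by
\begin{align*}
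(B-B')\big(\Delta-\log(a_cB)\big)+\E_X\int_{B'}^B\big(1+\log(A+y)\big)\,dy
&\ge B-B'+\int_{B'}^B\log\frac{y}{B'}\,dy\\
&=B-B'+B\,\psi(Z),
\end{align*}
where $\psi(z)=z-1+e^{-z}$.
If $Z=0$, both the increase and this lower bound vanish.
The normalizer costs at most $\sum_c\alpha_c\delta_c=\sum_c\pi_c\int(B-B')$.
Hence $L_1$ increases by at least $\E\psi(Z)/M$, and $\E\psi(Z)\le M\eps$.

The inequality $-\log(1-y)\ge y+y^2/2$ on $[0,1)$ gives $\psi(z)\ge(1-e^{-z})^2/2$ and $\psi(y+y^2/2)\ge y^2/2$ for all $y,z\ge0$.
As $\psi$ is convex and strictly increasing, Jensen's inequality yields
\[
\E Z\le\sqrt{2M\eps}+M\eps,\qquad \E(1-e^{-Z})\le\sqrt{2M\eps}.
\]
By \eqref{eq:a}, $\E e^{\Delta-Z}\le\E a_c\le M$, so $\E(\Delta-Z)\le\log M$.
This proves the first bound.
The second follows from $\one\{\Delta\ge t\}\le e^{\Delta-Z-t}+1-e^{-Z}$.
If $\eps=0$, then $Z=0$ almost surely.
\end{proof}

For the decoder $\N(\mu(g),\sigma^2I)$ we have $\Delta=\|\mu(g)-m_c\|^2/(2\sigma^2)$, where $m_c$ is the class mean.
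Every optimum therefore satisfies
\begin{equation}\label{eq:gauss1}
\E\|\mu(g)-m_c\|^2\le2\sigma^2\log M .
\end{equation}
With images and labels, the squared deviation \emph{summed over all pixels} is thus below $1.39\,\sigma^2$, however diverse the classes are.
The label expert can pay for a deviation only by using prior mass that the other experts also use, and this is worth at most $\log M$ nats.

\paragraph{Several samples.}
For $K>1$ variation becomes useful, because one good sample among the $K$ suffices.
From now on the decoder is $\N(\mu(g),I)$; that is, each modality is measured in units of its decoder noise.
Then $L_K$ is bounded above, so $\eps$-optimal models exist for every $\eps>0$ when the data have finite second moments.
We fix a class $c$ and write $a=a_c$.
By \eqref{eq:a} and Jensen's inequality, $\E_{q_c}a^t\le1/\alpha$ for $0<t\le1$.

\begin{lemma}\label{lem}
Let the model be $\eps$-optimal, let $F$ be a set of latent points, and put $\delta=q_c(F)$.
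For any $\nu$ and $\eta>0$, draw $X\sim P_c$, $g_k\sim q_c$ and $\mu_k'\sim\nu$ independently for $k\le K$.
Put $W_k=W(g_k)$, $W_k'=\eta f(X\mid\mu_k')$, and
\[
S=\sum_kW_k,\qquad S_F=\sum_{k:\,g_k\in F}W_k,\qquad T=\sum_{k:\,g_k\in F}W_k'.
\]
Then, with $0/0=0$,
\begin{equation}\label{eq:lem}
\E\log(1+T/S)\le\E\log(1+S_F/T)+\delta\eta+\eps/\alpha .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that the right side is finite.
Relocate with $b=\one_F$.
Before normalization, no weight at an old latent point decreases.
The label expert of class $c$ has coefficient $\alpha$ in \eqref{eq:obj}, and its new samples arise by replacing each $g_k\in F$ with $\mu_k'$.
Thus
\[
\eps\ge\alpha\,\E\log\frac{S-S_F+T}{S}-\log(1+\alpha\delta\eta).
\]
Since $S\ge S_F$, we have $(S-S_F+T)(1+S_F/T)\ge S+T$, which gives \eqref{eq:lem}.
\end{proof}

We call the two expectations in \eqref{eq:lem} the \emph{gain} and the \emph{loss}.
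Both are unchanged when all weights are divided by the same positive function of $X$.
In the next two proofs we translate $m_c$ to $0$ and write
\[
\ell(\mu)=\log\frac{f(X\mid\mu)}{f(X\mid0)}=\langle\mu,X\rangle-\tfrac12\|\mu\|^2 .
\]

\begin{theorem}\label{thm:sub}
Let $K\ge1$ and $s\ge1$.
Assume that $X\sim P_c$ satisfies $\E e^{\langle y,X-m_c\rangle}\le e^{s^2\|y\|^2/2}$ for all $y$.
Assume also that some orthogonal projection $\Pi$ of rank $d_0$ satisfies
\begin{equation}\label{eq:spread}
\sup_y\,\Prob\big(\|\Pi X-y\|^2\le8\Lambda\big)\le\frac1{4K},
\qquad\text{where }\Lambda=\log\frac{64\cdot3^{d_0}K^2}{\alpha}.
\end{equation}
Then every $\eps$-optimal model satisfies, for all $r>0$,
\[
q_c\big(\|\mu(g)-m_c\|>r\big)\le s^2\exp\Big(4\Lambda-\frac{r^2}{16s^2}\Big)+e^{\Lambda}\eps .
\]
\end{theorem}

\begin{proof}
With $t=1/(2s^2)$, the sub-Gaussian assumption gives
\begin{equation}\label{eq:mgf}
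\E e^{t\ell(\mu)}\le e^{-\|\mu\|^2/(8s^2)},\qquad \E e^{-t\ell(\mu)}\le e^{3\|\mu\|^2/(8s^2)}.
\end{equation}
Let $\tilde\mu(g)=\mu(g)$ if $\|\mu(g)\|\le2s\sqrt\Lambda$, and $\tilde\mu(g)=0$ otherwise.
Take a $1$-net of the unit sphere in the range of $\Pi$ with at most $3^{d_0}$ points.
Every point of this sphere has inner product at least $1/2$ with some net point.
We apply Lemma~\ref{lem} with
\[
F=\{g:\|\mu(g)\|>r\},\qquad \eta=\frac1{8\cdot3^{d_0}K},\qquad \mu_k'=\tilde\mu(g_k')+\sqrt{2\Lambda}\,\omega_k ,
\]
where $g_k'\sim q_c$ and $\omega_k$ is uniform on the net, all independently.
Note that $\|\mu_k'\|^2\le12s^2\Lambda$ and $e^\Lambda=8K/(\alpha\eta)$.

\emph{Loss.}
Put $Y_k=\one\{g_k\in F\}\log(1+W_k/W_k')$.
Then $\log(1+S_F/T)\le\sum_kY_k$.
We use $\log(1+y)\le(2/t)y^{t/2}$, the Cauchy--Schwarz inequality, \eqref{eq:a} and \eqref{eq:mgf} to get
\begin{equation}\label{eq:Y}
\E Y_k\le4s^2\alpha^{-1/2}\eta^{-1/4}\exp\Big(\frac{9\Lambda}4-\frac{r^2}{16s^2}\Big).
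\end{equation}

\emph{Gain.}
The $K$ points $g_1',g_2,\dots,g_K$ are independent draws from $q_c$.
Consider three conditions on them:
\begin{enumerate}
\item their values of $a$ sum to at most $8K/\alpha$;
\item each satisfies $\ell(\mu(g))\le\ell(\tilde\mu(g))$;
\item each satisfies $\|\Pi(X-\tilde\mu(g))\|^2>8\Lambda$.
\end{enumerate}
By Markov's inequality, \eqref{eq:mgf} and \eqref{eq:spread}, these fail with probabilities at most $1/8$, $Ke^{-\Lambda/2}\le1/8$ and $1/4$.
By symmetry, with probability at least $1/(2K)$ all three hold and $g_1'$ has the largest value of $\ell(\tilde\mu(\cdot))$ among the $K$ points.
Given this, with probability at least $3^{-d_0}$ we have $\langle\omega_1,X-\tilde\mu(g_1')\rangle\ge\sqrt{2\Lambda}$, so that $\ell(\mu_1')\ge\ell(\tilde\mu(g_1'))+\Lambda$.
Since $\eta e^\Lambda=8K/\alpha$, it follows that $W_1'\ge S-W_1$.

This event has probability at least $4\eta$ and is independent of $g_1$.
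If it occurs and $g_1\in F$, then
\[
\log(1+T/S)\ge\log\Big(1+\frac{W_1'}{W_1'+W_1}\Big)\ge\log2-Y_1 .
\]
Lemma~\ref{lem} now gives $(4\log2-1)\,\eta\delta\le(K+1)\E Y_1+\eps/\alpha$.
The claim follows from \eqref{eq:Y}, because $8K\alpha^{-1/2}\eta^{-5/4}\le e^{5\Lambda/4}$ and $1/(\alpha\eta)\le e^\Lambda$.
\end{proof}

Condition \eqref{eq:spread} says that the class varies by more than the decoder noise in a few directions.
It holds if $d_0=\lceil\log(8K/\alpha)\rceil$ and $\Pi X$ has density at most $60^{-d_0}$.
Indeed, then $8\Lambda\le25d_0$, and a ball of radius $5\sqrt{d_0}$ has volume at most $21^{d_0}$ and hence probability at most $e^{-d_0}$.
Any projection of this rank with a bounded density qualifies once the decoder noise is small enough.
At an optimum, integrating the tail bound then gives
\[
\E_{q_c}\|\mu(g)-m_c\|^2=O\big(s^2\log(Ks/\alpha)\big)
\]
with an absolute constant, whereas the variance of a class in $d$ dimensions can be $s^2d$.

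\paragraph{The exact amount of variation.}
Let $P_c=\N(m_c,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$, and let $K\ge2$.
Reverse water-filling at rate $\log K$ defines a water level $\theta$ and a variance $V$ by
\[
\frac12\sum_{i:\,\lambda_i>\theta}\log\frac{\lambda_i}{\theta}=\log K,
\qquad V=\sum_i(\lambda_i-\theta)_+ .
\]
We put $v=V/\theta$.

\begin{theorem}\label{thm:gauss}
For every $\gamma>0$ there is a constant $\Gamma$, depending only on $\gamma$ and $\alpha$, with the following property.
Suppose that $\theta\ge1+\gamma$ and $\Gamma\log v\le z\le V/(\Gamma\lambda_1)$, and put $\rho=60(\lambda_1z/V)^{1/4}$.
Then, for every $\eps$-optimal model and every unit vector $\omega$,
\[
q_c\Big(\big|\|\mu(g)-m_c\|^2-V\big|>\rho V\ \text{ or }\ |\langle\mu(g)-m_c,\omega\rangle|>\rho\sqrt V\Big)\le e^{-z}+v^{\Gamma}\eps .
\]
\end{theorem}

\begin{proof}
Take $\Sigma$ diagonal.
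Sums over $i$ run over the \emph{active} coordinates, those with $\lambda_i>\theta$.
Put
\[
R=\log K,\quad n=\frac V{\lambda_1},\quad r_i^2=1-\frac\theta{\lambda_i},\quad n'=\sum_ir_i^2,\quad u=v\sqrt{\frac zn},\quad s=\sqrt{\frac{200u}v}.
\]
From $1-1/y\le\log y\le y-1$ and $z\le n$ we obtain
\[
n\le n'\le2R\le v,\qquad z\le\lambda_1z/\theta\le u\le v .
\]
Since $v\ge2\log2>1$, a large $\Gamma$ makes $z$, $n$ and $v$ as large, and $z/n$ as small, as we need.
In particular, we may assume $s\le\min(\gamma,1/4)$ and $z\le R/144$.
Constants in $O(\cdot)$ depend only on $\gamma$ and $\alpha$, and not on $\Gamma$.

Let $F$ be the event in the theorem with $4s\le\rho$ in place of $\rho$, and let $\delta=q_c(F)$.
We may assume $\delta>e^{-z}$, so that $\delta K\ge1$.
We apply Lemma~\ref{lem} with
\[
\nu=\N\big(0,(\Sigma-\theta I)_+\big),\qquad A=2+4/\gamma,\qquad \eta=v^{-(A-2)\theta}\le v^{-A-2}.
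\]

\emph{Step 1: information density.}
Let $P'$ be the centered Gaussian with variances $\min(\lambda_i,\theta)$.
Define
\[
j=\log\frac{dP_c}{dP'}(X),\qquad \imath(\mu)=\ell(\mu)/\theta-j .
\]
After division by a function of $X$, the weights satisfy $W_k\le a(g_k)e^{\theta\imath(\mu(g_k))}$ and $W_k'=\eta e^{\theta\imath(\mu_k')}$.
For every $\mu$ and $t>0$,
\begin{equation}\label{eq:KT}
\E_{P'}e^{t\ell(\mu)/\theta}\le e^{t(t-1)\|\mu\|^2/(2\theta)},
\qquad\text{and in particular}\qquad \E_{P_c}e^{\imath(\mu)}\le1 .
\end{equation}
Consequently $H=\sum_ka(g_k)^{1/\theta}e^{\imath(\mu(g_k))}$ satisfies $S\le H^\theta$ and $\E H\le K/\alpha$.

Let $J$ be the law of $(\mu,X)$ with density $e^{\imath}$ with respect to $\nu\otimes P_c$.
Under $J$, the vectors $\mu\sim\nu$ and $X-\mu\sim P'$ are independent, so $X\sim P_c$.
Thus $J(d\mu\mid X)=e^{\imath(\mu)}\nu(d\mu)$.
Under $J$ we also have $\imath=R+\frac12\sum_i(U_i^2-\tilde U_i^2)$, where $U_i=X_i/\sqrt{\lambda_i}$ and $\tilde U_i=(X_i-\mu_i)/\sqrt\theta$ are standard normal with correlation $\sqrt{\theta/\lambda_i}$.
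Factoring the difference of squares gives the classical representation
\[
\imath-R=\sum_ir_i\,\xi_i\zeta_i
\]
with independent standard normal $\xi_i,\zeta_i$.
For $|y|\le1/2$ we get $\E_Je^{y(\imath-R)}=\prod_i(1-y^2r_i^2)^{-1/2}\le e^{2Ry^2}$.
With $\chi=\sqrt{z/R}\le1/12$ and $y=\pm\chi/2$, this gives
\begin{equation}\label{eq:tail}
J\big(|\imath-R|>10\chi R\big)\le2e^{-4z}.
\end{equation}
Given $\zeta$, the variable $\imath-R$ is centered normal with variance $\sum_ir_i^2\zeta_i^2$.
By Chebyshev's inequality this variance lies in $[n'/2,3n'/2]$ with probability at least $1-8/n'\ge1/2$.
Put $h=A\log v$.
Since $\Gamma^2\log v\le n'\le v$, for large $\Gamma$ we have
\begin{equation}\label{eq:local}
J\big(h\le\imath-R\le h+1\big)\ge\frac{e^{-(h+1)^2/n'}}{2\sqrt{3\pi v}}\ge\frac3v .
\end{equation}

\emph{Step 2: gain.}
Let $E_k$ be the event that $g_k\in F$ and $h\le\imath(\mu_k')-R\le h+1$.
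Let $D_k$ be the event that $H\le Kv^2/e$ and that no $E_l$ with $l\ne k$ occurs.
Since $\delta K\ge1$, we have $\E[H\mid g_k\in F]\le2K/\alpha$.
Markov's inequality and \eqref{eq:KT} give
\[
\Prob(D_k^{\mathsf c}\mid g_k\in F)\le\frac{2e}{\alpha v^2}+e^{-h}\le\frac2v .
\]
The event $D_k$ does not involve $\mu_k'$.
Changing the law of $\mu_k'$ from $\nu$ to $J(\cdot\mid X)$ and using \eqref{eq:local}, we get
\[
\Prob(E_k\cap D_k)\ge e^{-R-h-1}\,\delta\,\Big(\frac3v-\frac2v\Big).
\]
These $K$ events are disjoint, and on each of them $T\ge\eta e^{\theta(R+h)}=(Kv^2)^\theta\ge e^\theta S$.
Hence
\begin{equation}\label{eq:gain}
\E\log(1+T/S)\ge\theta\,\delta\,v^{-A-1}/e .
\end{equation}

\emph{Step 3: typical datapoints.}
Call $X$ \emph{typical} if
\[
|j-(v/2-R)|\le6u,\qquad J\big(|\imath-R|\le10\chi R\ \big|\ X\big)\ge\tfrac12,\qquad \langle X,\omega\rangle^2\le8\lambda_1z .
\]
We have $j=v/2-R+\sum_ib_i(U_i^2-1)$ with $b_i=(\lambda_i/\theta-1)/2$, where $\|b\|_\infty\le\lambda_1/(2\theta)$ and $\|b\|_2^2\le v^2/(4n)$.
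By \citet[Lemma~1]{laurent}, $|\sum_ib_i(U_i^2-1)|\le2\|b\|_2\sqrt y+2\|b\|_\infty y$ with probability at least $1-2e^{-y}$.
Take $y=4z$, and use \eqref{eq:tail} with Markov's inequality for the second condition and the Gaussian tail bound for the third.
Then $X$ is typical with probability at least $1-8e^{-4z}$.

\emph{Step 4: $T$ is rarely small.}
Fix a typical $X$.
The second condition gives
\[
\nu\big(\imath\ge R-10\chi R\big)\ge\tfrac12e^{-R(1+10\chi)} .
\]
By symmetry and Markov's inequality, the set $\{\mu:\langle\mu,X\rangle\ge0,\ \|\mu\|^2\le2V\}$ has $\nu$-measure at least $1/4$.
On this set $\imath\ge-v-j\ge R-8v$.
Gaussian measures are log-concave \citep{prekopa} and $\imath$ is concave in $\mu$, so $y\mapsto\log\nu(\imath\ge y)$ is concave.
Interpolate between the two bounds with weights $1-12\chi$ and $12\chi$.
The resulting level is at least $R-101\chi v\ge R-150u$, because $R\le v/2$ and $\chi v\le\sqrt2\,u$.
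Therefore
\[
\nu(\imath\ge R-150u)\ge\tfrac14e^{-R(1+10\chi)(1-12\chi)}\ge\tfrac14e^{-R+2\chi R}\ge\frac{e^{2z}}{4K}.
\]
The probability that no $k$ has both $g_k\in F$ and $\imath(\mu_k')\ge R-150u$ is thus at most $\exp(-\delta e^{2z}/4)\le e^{-4z}$.
As $\eta\ge e^{-\theta u}$, we conclude that
\begin{equation}\label{eq:T}
\Prob\big(T<e^{\theta(R-151u)}\big)=O(e^{-4z}).
\end{equation}

\emph{Step 5: $S_F$ is rarely large.}
We cover $F$ by three sets.
For each of them we find an exponent $0<t\le\min(\theta,5/4)$ such that all its means $\mu$ satisfy
\begin{equation}\label{eq:chernoff}
\E\big[e^{t\imath(\mu)};\,X\text{ typical}\big]\le e^{(t-1)R-198u}.
\end{equation}
Since $e^{t\imath}dP_c=e^{t\ell/\theta}e^{(1-t)j}dP'$, the bound \eqref{eq:KT} shows that the left side is at most
\[
\exp\Big((t-1)R+\frac{t-1}2\Big(\frac{t\|\mu\|^2}\theta-v\Big)+6|t-1|u\Big).
\]
If $\|\mu\|^2>(1+4s)V$, take $t=1-s$.
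If $\|\mu\|^2<(1-4s)V$, take $t=1+s$.
In both cases the middle term is at most $-s^2v=-200u$, and \eqref{eq:chernoff} follows.
On the third set, $y=\langle\mu,\omega\rangle$ satisfies $y^2>16s^2V=3200\,\theta u$.
For typical $X$ this implies $|y|\ge4|\langle X,\omega\rangle|$, and so
\[
\imath(\mu)=\imath(\mu-y\omega)+\frac{y\langle X,\omega\rangle-y^2/2}\theta\le\imath(\mu-y\omega)-800u .
\]
Now \eqref{eq:KT} gives \eqref{eq:chernoff} with $t=1$.

For each of the three sets $F'$, the inequality $t\le\theta$ gives
\[
S_{F'}^{t/\theta}\le\sum_{k:\,g_k\in F'}a(g_k)^{t/\theta}e^{t\imath(\mu(g_k))}.
\]
By Markov's inequality and \eqref{eq:chernoff},
\[
\Prob\big(X\text{ typical},\ S_{F'}>e^{\theta(R-155u)}\big)\le\alpha^{-1}e^{155tu-198u}\le\alpha^{-1}e^{-4z}.
\]

\emph{Step 6: loss.}
Let $Y=\log(1+S_F/T)$.
By Steps 3--5, $Y\le3e^{-4z}$ outside an event of probability $O(e^{-4z})$.
To handle that event we bound the second moment of $Y$.
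If no $g_k$ lies in $F$, then $Y=0$.
Otherwise let $k_*$ be the first such index, so that
\[
Y\le\log2+\theta\big((\log H)_++A\log v+|\imath(\mu'_{k_*})|\big).
\]
From $\Prob(H>e^yK/\alpha)\le e^{-y}$ we get $\|(\log H)_+\|_2=O(v)$.
The index $k_*$ depends only on $g_1,\dots,g_K$, so $(\mu'_{k_*},X)$ has law $\nu\otimes P_c$.
Under this law, each of $\langle\mu,X\rangle/\theta$, $\|\mu\|^2/\theta$ and $j$ has $L^2$ norm $O(v)$, because $\lambda_1\le V$.
Thus $\|Y\|_2=O(\theta v)$, and the Cauchy--Schwarz inequality gives
\[
\E Y=O(\theta ve^{-2z})=O(\theta\,\delta\,v^{1-\Gamma}).
\]
Insert this and \eqref{eq:gain} into \eqref{eq:lem}:
\[
\theta\,\delta\,v^{-A-1}/e\le O(\theta\,\delta\,v^{1-\Gamma})+\delta\,v^{-A-2}+\eps/\alpha .
\]
For large $\Gamma$ this implies $\delta\le v^{A+2}\eps/\alpha\le v^\Gamma\eps$.
\end{proof}

The theorem is informative when $V/\lambda_1\gg\log v$, that is, when many directions contribute to $V$.
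Applying it with $\omega$ pointing from $m_c$ to an independent second sample shows that two generated means are at squared distance $(2+O(\rho))V$ with high probability.
So $V$ is real variation between samples, and not a common offset from the class mean.
Informally, the label expert must propose $K$ candidates without seeing the datapoint.
Choosing among them conveys $\log K$ nats, and the expert spreads its candidates exactly as far as a code of that rate would.

\section{Examples}

We test the sharpness of the bounds on three examples that can be solved without training.
The first two have one class, $K=1$, and an index $I$ that is uniform on $\{1,\dots,N\}$ and visible in every modality except the label.
Both use the latent space $\{1,\dots,N\}$ with a uniform prior and a uniform label expert, while the other experts output $I$.
The mixture is then
\begin{equation}\label{eq:mix}
q(g\mid I)=\frac1{MN}+\Big(1-\frac1M\Big)\one\{g=I\}.
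\end{equation}

\paragraph{The constant $\log M$ is optimal for every $M\ge2$.}
Let $x_1=\dots=x_{M-1}=I$.
The first modality has decoders $\tau\in\{0,\dots,N\}$.
For $\tau\ge1$, the probability of $I$ is \eqref{eq:mix} at $g=\tau$.
For $\tau=0$ it is $(1-1/N)/N$, with the remaining mass on a symbol that never occurs.
Modalities $2,\dots,M-1$ have only the uniform decoder.
Every model satisfies $L_1\le\E\log p(x)\le-(M-1)\log N$, and equality in the second step forces the prior to give no mass to $\tau=0$.
The model above with $\tau(g)=g$ attains both equalities, since \eqref{eq:mix} is its posterior.
Hence \emph{every} global maximizer generates only $\tau\ge1$.
For large $N$ the maximum likelihood parameter is $0$, and every $\tau\ge1$ has
\[
\Delta=\log M+\log(1-1/N)-\frac{\log(1+(M-1)N)}N\ \longrightarrow\ \log M\qquad(N\to\infty).
\]
In particular, the exact collapse found by \citet{wolff} for one summand fails for the complete objective.

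\paragraph{Gaussian decoders.}
Let $N=M+1$ and $\beta=\frac{2M}{M-1}\log M$, and let $x_m=\sqrt{\beta/(M-1)}\,e_I\in\mathbb R^N$ for $m<M$.
The concatenation $x$ is an isometric copy of $\sqrt\beta\,e_I$, and projecting a decoder mean onto the span of the data can only increase its likelihood.
For a mean $\sqrt\beta\,y$, the average $\E f(X\mid\sqrt\beta\,y)$ is proportional to $e^{-G(y)}$, where
\[
G(y)=\frac\beta2\|y\|^2-\log\sum_{i=1}^Ne^{\beta y_i}.
\]
This is the free energy of the Curie--Weiss--Potts model at its critical value $\beta=\frac{2(N-1)}{N-2}\log(N-1)$.
Its global minimizers are the uniform vector and the $N$ vectors $y^g$ with entry $(N-1)/N$ at position $g$ and $1/(N(N-1))$ elsewhere \citep{ellis}.
By Jensen's inequality, every model has $L_1\le\E\log p(X)\le\log\max_\mu\E f(X\mid\mu)$.
The decoder $\mu(g)=\sqrt\beta\,y^g$ attains this bound, because $p(X)$ is then constant and the posterior is \eqref{eq:mix}.
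It satisfies
\[
\|\mu(g)-m_c\|^2=\frac{M-1}{M+1}\cdot2\log M .
\]
So \eqref{eq:gauss1} is sharp up to the factor $(M-1)/(M+1)$.

\paragraph{An isotropic class.}
Let $\Sigma=\lambda I_d$, with $\lambda$, $\alpha$ and $\gamma$ fixed.
Then $\theta=\lambda K^{-2/d}$ and $V=d\lambda(1-K^{-2/d})$.
Let $K\to\infty$, and let $d$ vary in any way that keeps $\theta\ge1+\gamma$.
Since $V/\lambda\ge v/\lambda$ and $v\ge2\log K$, we may take $z=\sqrt v$ in Theorem~\ref{thm:gauss}, and then $\rho\to0$.
For $\eps=o(v^{-\Gamma})$ we obtain, in probability,
\[
\frac{\|\mu(g)-m_c\|^2}{\E\|X-m_c\|^2}=(1+o(1))\big(1-K^{-2/d}\big).
\]
If $\log K=o(d)$, the generated variance is $(2+o(1))\lambda\log K$, so the order $s^2\log K$ in Theorem~\ref{thm:sub} cannot be improved.
If $\lambda>2(1+\gamma)$, half of the class variance is reached at $K=2^{d/2}$.

\section{Conclusion}

The loss of variation in surjective data is a property of the optima of the complete MMVAE objective.
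The mixture leaves room for at most $\log M$ nats of deviation from the class fit.
Importance weighting restores variance only at the rate of a source code with $K$ words, so the number of samples it needs is exponential in the dimension of an isotropic class.

Our results describe optima and say nothing about the dynamics of training.
For $K>1$ they assume a Gaussian decoder with fixed variance and a freely optimized prior and label expert, and the constants in Theorem~\ref{thm:gauss} make it an asymptotic statement.
We do not know whether condition \eqref{eq:spread} can be dropped, or what is generated once the water level falls below the decoder noise.

\begin{thebibliography}{99}

\bibitem[Berger(1971)]{berger}
T.~Berger. \emph{Rate Distortion Theory}. Prentice-Hall, 1971.

\bibitem[Burda et~al.(2016)]{burda}
Y.~Burda, R.~Grosse, and R.~Salakhutdinov. Importance weighted autoencoders. \emph{ICLR}, 2016.

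\bibitem[Daunhawer et~al.(2022)]{daunhawer}
I.~Daunhawer, T.~M. Sutter, K.~Chin-Cheong, E.~Palumbo, and J.~E. Vogt. On the limitations of multimodal VAEs. \emph{ICLR}, 2022.

\bibitem[Ellis and Wang(1990)]{ellis}
R.~S. Ellis and K.~Wang. Limit theorems for the empirical vector of the Curie--Weiss--Potts model. \emph{Stochastic Processes and their Applications}, 35, 1990.

\bibitem[Hirt et~al.(2024)]{hirt}
M.~Hirt, D.~Campolo, V.~Leong, and J.-P. Ortega. Learning multi-modal generative models with permutation-invariant encoders and tighter variational objectives. \emph{TMLR}, 2024.

\bibitem[Kostina and Verd\'u(2012)]{kostina}
V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 58, 2012.

\bibitem[Laurent and Massart(2000)]{laurent}
B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Annals of Statistics}, 28, 2000.

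\bibitem[Lindsay(1983)]{lindsay}
B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11, 1983.

\bibitem[Palumbo et~al.(2023)]{palumbo}
E.~Palumbo, I.~Daunhawer, and J.~E. Vogt. MMVAE+: Enhancing the generative quality of multimodal VAEs without compromises. \emph{ICLR}, 2023.

\bibitem[Pr\'ekopa(1971)]{prekopa}
A.~Pr\'ekopa. Logarithmic concave measures with application to stochastic programming. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 32, 1971.

\bibitem[Shi et~al.(2019)]{shi}
Y.~Shi, N.~Siddharth, B.~Paige, and P.~H.~S. Torr. Variational mixture-of-experts autoencoders for multi-modal deep generative models. \emph{NeurIPS}, 2019.

\bibitem[Thiede and Brahma(2019)]{thiede}
L.~A. Thiede and P.~P. Brahma. Analyzing the variety loss in the context of probabilistic trajectory prediction. \emph{ICCV}, 2019.

\bibitem[Vo et~al.(2026)]{vo}
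H.~Vo, M.~Mart\'inez-Garc\'ia, and I.~Valera. H\"older++: Improving the quality-coherence trade-off in multimodal VAEs. arXiv:2606.13381, 2026.

\bibitem[Weissman and Ordentlich(2005)]{weissman}
T.~Weissman and E.~Ordentlich. The empirical distribution of rate-constrained source codes. \emph{IEEE Transactions on Information Theory}, 51, 2005.

\bibitem[Wolff et~al.(2022)]{wolff}
J.~Wolff, T.~Klein, M.~Nabi, R.~G. Krishnan, and S.~Nakajima. Mixture-of-experts VAEs can disregard variation in surjective multimodal data. arXiv:2204.05229, 2022.

\bibitem[Zhao et~al.(2026)]{zhao}
X.~Zhao, N.~Karagodin, H.~Hassani, S.~Hersek, P.~P. Liang, and Y.~Polyanskiy. Continuous first, discrete later: VQ-VAEs without dimensional collapse. arXiv:2605.06870, 2026.

\end{thebibliography}

\appendix
\section{Gaussian experts do not prevent the collapse}\label{app}

Call a model \emph{Gaussian} if its prior is $\N(0,I)$, its experts are Gaussian with diagonal covariance, and its decoder is $\N(\mu(g),I)$.
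The maps $\mu(g)$ and $p(c\mid g)$ are arbitrary.
A relocation leaves this class of models, but for $K=1$ one spare latent coordinate can take its place.
Let $D=\max_{c,c'}\E_{X\sim P_c}\|X-m_{c'}\|^2$, assumed finite.

\begin{proposition}
Consider a Gaussian model whose objective $L_1$ is exceeded by at most $\eps$ by any Gaussian model with one more latent coordinate.
Then, for $c\sim\pi$ and $g\sim q_c$,
\[
\E\|\mu(g)-m_c\|^2\le4M\Big(\eps+\log\big(M(C+1)\big)+\tfrac12\log\log(2D+4)+2\Big).
\]
\end{proposition}

\begin{proof}
Define
\[
\bar L=\frac1M\sum_{m=1}^M\E\big[\E_{q_m}\log\big(p(c\mid g)f(x\mid\mu(g))\big)-\KL(q_m\,\|\,p)\big].
\]
For every model, $L_1-\bar L=\frac1M\sum_m\E\,\KL(q_m\,\|\,q)$ lies in $[0,\log M]$.

Split $[-1,1]$ into intervals $I_0,\dots,I_C$ of equal length, and define $\kappa$ by $1/\kappa=(C+1)\sqrt{2\log(2D+4)}$.
Add a latent coordinate $t$, which every expert draws independently of $g$ with standard deviation $\kappa$.
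Its mean is the center of $I_c$ for the label expert of class $c$, and the center of $I_0$ for the other experts.
Each KL term increases by at most $\log(1/\kappa)+1/2$, and $t$ leaves its intended interval with probability at most $\xi=1/(D+2)$.
Let the new decoder output the mean $m_{c'}$ if $t\in I_{c'}$ with $c'\ge1$, and $\mu(g)$ otherwise.
Keep the label decoder.

For each expert other than the label expert, the expected squared error increases by at most $\xi D$.
Put $U=\E\|\mu(g)-m_c\|^2$ and $D_0=\E\|X-m_c\|^2$.
The label expert had error $D_0+U$, and now has error at most $D_0+\xi U+\xi D$.
Since $\xi\le1/2$ and $\xi D\le1$, the value of $\bar L$ increases by at least $U/(4M)-\log(1/\kappa)-1$.
Therefore $\eps\ge U/(4M)-\log(1/\kappa)-1-\log M$, which gives the claim.
\end{proof}

\end{document}
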